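# A short proof of the maximal subtree formula for variable importance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ishwaran (2007) expressed the variable importance (VIMP) of a covariate in a binary regression tree as a sum over its maximal subtrees. We prove this formula in one step. Within a terminal node the increase in loss is a difference of two squares, hence a product of two factors, and Ishwaran's summand is the covariance of these factors plus the product of their means. The proof needs no basis expansion, no decomposition of prediction error and no regression model. In particular, the true signal need not have the shape of the tree. We also give short derivations of the limits for forests and for pairs of variables.

## Contents

1. Introduction
2. Trees and terminal nodes
3. Noising up a variable
4. The maximal subtree formula
5. Forests and limits
6. Pairs of variables

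## 1. Introduction

A binary regression tree sends a covariate $\mathbf x\in\mathbb R^d$ through a sequence of splits and predicts the outcome by a number stored at the terminal node it reaches [1]. A random forest averages many such predictions [2]. In either case, one can measure the importance of a coordinate $x_v$ by disrupting the predictor's use of it and recording the rise in prediction error.

Ishwaran [3] studied the disruption in which a case moves left or right at random from its first $x_v$ split onward. His main result, Theorem 1 of [3], is an exact formula for the resulting importance in terms of maximal subtrees. It assumes that the regression function is constant on each terminal node of the fitted tree. His results on large samples, forests and pairs of variables grow out of the same calculation.

Later theory has concentrated on other importance measures. For permutation importance, Gregorutti, Michel and Saint-Pierre [4] computed the population value in additive models. Bénard, Da Veiga and Scornet [5] found the limits of its main implementations, and decomposed them using the conditional independence of a case and its perturbed copy. Conditional independence is our tool as well, but these results do not give the finite sample formula of [3]. We know of no proof of that formula other than the original.

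In this paper we read the formula off from a factorization of the increase in loss. The definitions and the formula are Ishwaran's. The algebraic device is classical: Morgan [6] and Pitman [7] compared two variances through the covariance of a sum and a difference, and the calculation is a relative of the usual bias–variance identity. Our contribution is to apply it inside a terminal node, where it gives the whole theorem at once and makes the assumption on the regression function unnecessary.

Sections 2 and 3 contain only definitions. Section 4 gives the proof and compares it with the original. Sections 5 and 6 treat the companion results of [3] and are not needed for the main theorem.

## 2. Trees and terminal nodes

We use the notation of [3]. Let $\mathscr L$ denote the learning data, together with any randomization used in fitting.

DEFINITION 1. A binary regression tree $T$ is a finite rooted binary tree determined by $\mathscr L$. Each internal node splits on one coordinate, sending $\mathbf x$ left if that coordinate is at most a threshold and right otherwise. Each terminal node $m$ carries a value $a_m$, also determined by $\mathscr L$. We write $T(\mathbf x)$ for the terminal node reached by $\mathbf x$, and $\hat\mu(\mathbf x)=a_{T(\mathbf x)}$ for the prediction.

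In [3], $a_m$ is the average learning outcome in node $m$. We do not need this.

## 3. Noising up a variable

To noise up $x_v$, let $\mathbf x$ descend $T$ as usual until it first meets a split on $x_v$. At that split and at all later ones, choose the daughter by tossing a fair coin. The coins are independent of one another and of all the data, learning and test. Write $\hat\mu_v(\mathbf x)$ for the value at the terminal node reached.

### 3.1. Maximal subtrees

DEFINITION 2. A maximal $v$-subtree consists of a node that splits on $x_v$ and has no ancestor that does so, together with all its descendants.

These subtrees are disjoint. Number them $k=1,\dots,K_v$, and let $M_{k,v}$ be the set of terminal nodes of the $k$th. Given $\mathscr L$, let $\bar a_{k,v}$ and $s^2_{k,v}$ be the mean and variance of the terminal value reached by coin tossing from its root.

### 3.2. Importance

Let $(Y,\mathbf x)$ be a test case. The VIMP of $x_v$ is

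$$
\Delta_v=\mathbb E\bigl(Y-\hat\mu_v(\mathbf x)\bigr)^2-\mathbb E\bigl(Y-\hat\mu(\mathbf x)\bigr)^2,
$$

where the expectations are over $\mathscr L$, the test case and the coins. We assume only that $\mathbb E(Y^2\mid\mathscr L)<\infty$ almost surely, and that $\Delta_v$ is defined, meaning that the two errors are not both infinite.

## 4. The maximal subtree formula

Denote the probability and the true mean of terminal node $m$ by

$$
\pi_m=\mathbb P\{T(\mathbf x)=m\mid\mathscr L\},\qquad
a_{m,0}=\mathbb E\{Y\mid\mathscr L,\ T(\mathbf x)=m\}. \tag{4.1}
$$

If $\pi_m=0$, any value may be used for $a_{m,0}$.

**Theorem 1.** *For every binary regression tree and every variable $x_v$,*

$$
\Delta_v=\mathbb E\left\{\sum_{k=1}^{K_v}\sum_{m\in M_{k,v}}\pi_m\Bigl[s^2_{k,v}+(\bar a_{k,v}-a_m)(\bar a_{k,v}+a_m-2a_{m,0})\Bigr]\right\}. \tag{4.2}
$$

PROOF. Condition on $\mathscr L$ and on $T(\mathbf x)=m$, and put $Z=\hat\mu_v(\mathbf x)$. The increase in loss is

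$$
(Y-Z)^2-(Y-a_m)^2=(Z-a_m)(Z+a_m-2Y). \tag{4.3}
$$

If $m$ lies in no maximal $v$-subtree, then $Z=a_m$ and this is zero. If $m\in M_{k,v}$, coin tossing starts at the root of the $k$th subtree, so $Z$ has mean $\bar a_{k,v}$ and variance $s^2_{k,v}$ and is independent of $Y$. The two factors in (4.3) then have covariance $s^2_{k,v}$, and their means are $\bar a_{k,v}-a_m$ and $\bar a_{k,v}+a_m-2a_{m,0}$. The mean of their product is therefore the bracket in (4.2). Average over $m$ and $\mathscr L$. □

Theorem 1 of [3] is the special case in which

$$
Y=\mu(\mathbf x)+\varepsilon,\qquad \mu(\mathbf x)=\sum_m c_m I\{T(\mathbf x)=m\}, \tag{4.4}
$$

where $\varepsilon$ is regression noise, with finite variance and $\mathbb E(\varepsilon\mid\mathscr L,\mathbf x)=0$. Indeed, $\mathbb E(Y^2\mid\mathscr L)$ is then finite and (4.1) gives $a_{m,0}=c_m$, so (4.2) is the formula of [3].

**Remark 1.** The noise in [3] is described as having mean zero and being independent of $\mu(\mathbf x)$. Nothing is lost by reading this as we have. To see why, take all variables square integrable and apply Theorem 1 with $\mu(\mathbf x)$ as the test outcome. Since (4.3) is affine in $Y$, the right side of (4.2) with $c_m$ in place of $a_{m,0}$ equals

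$$
\Delta_v+2\,\mathbb E\bigl\{\varepsilon\,[\hat\mu_v(\mathbf x)-\hat\mu(\mathbf x)]\bigr\},
$$

whatever $\varepsilon$ may be. So the formula with the coefficients $c_m$ holds exactly when this cross term vanishes, as the error decompositions in [3] presume.

Independence from $\mu(\mathbf x)$ alone does not ensure this. Let $d=1$ and $\mu=0$, and let $Y=x_1=\varepsilon$ be uniform on $\{-1,1\}$. The tree that separates the two points and predicts $\pm1$ has VIMP $2$. Each bracket equals $0$ with the coefficients $c_m=0$, and equals $2$ with the means (4.1).

### 4.1. Comparison to the original proof

The argument in [3] is also elementary. It runs through Sections 3.2, 3.3 and 4 of that paper, in five stages:

1. The noised up predictor is expanded in the basis functions of the tree (Lemma 1 there).
2. Each prediction error is split into the noise variance and a squared distance from $\mu$.
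3. Their difference is written as $\mathbb E R^2-2\,\mathbb E\{R(\mu-\hat\mu)\}$, where $R$ is a double sum over subtrees and nodes.
4. Both terms are multiplied out, using orthogonality of the basis and the form (4.4) of $\mu$.
5. The random path is integrated out, the result is rearranged into the bracket of (4.2), and $\mathbf x$ is integrated out.

Conditioning on the terminal node at the outset removes the first four stages. No sum is ever squared, so there are no cross terms between nodes to eliminate. The outcome is never separated into signal and noise, so no model is needed. The rearrangement in the fifth stage also disappears, because the factors in (4.2) are the means of the factors in (4.3). Only the averaging remains.

## 5. Forests and limits

DEFINITION 3. Given trees $T(\cdot\,;b)$, $b=1,\dots,B$, with terminal values $a^{(b)}_m$, let $m_b=T(\mathbf x;b)$ and let $\tilde m_b$ be the terminal node reached in tree $b$ when $x_v$ is noised up. The forest prediction and its noised up version are

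$$
\hat\mu_F=\frac1B\sum_b a^{(b)}_{m_b},\qquad \hat\mu_{F_v}=\frac1B\sum_b a^{(b)}_{\tilde m_b},
$$

and the forest VIMP is $\Delta_{F_v}=\mathbb E(Y-\hat\mu_{F_v})^2-\mathbb E(Y-\hat\mu_F)^2$.

Suppose that there are true terminal values $a^{(b)}_{m,0}$, possibly depending on $\mathscr L$, such that

$$
\mathbb E(Y\mid\mathscr L,m_1,\dots,m_B)=\mu:=\frac1B\sum_b a^{(b)}_{m_b,0}. \tag{5.1}
$$

This holds under the forest model of [3]. For $B=1$ it is just the definition (4.1). The approximation theorem used to motivate the model in [3], which goes back to Breiman [8], plays no part in the proofs.

From now on, take $Y$, $\max_{m,b}|a^{(b)}_m|$ and $\max_{m,b}|a^{(b)}_{m,0}|$ to be square integrable, and write $\|\cdot\|$ for the $L_2$ norm. Put

$$
\delta=\max_{m,b}\bigl|a^{(b)}_m-a^{(b)}_{m,0}\bigr|,\qquad
r_b=a^{(b)}_{\tilde m_b,0}-a^{(b)}_{m_b,0},\qquad
R_{v,0}=\frac1B\sum_b r_b .
$$

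Ishwaran's *node mean squared error* for the $k$th maximal $v$-subtree of tree $b$ is

$$
\theta_0(k,v,b)=\mathbb E\bigl[r_b^2\,I\{m_b\in M^{(b)}_{k,v}\}\bigm|\mathscr L\bigr].
$$

The following is a quantitative form of Corollary 1 and Theorem 3 of [3].

**Theorem 2.** *Under (5.1),*

$$
\bigl|\Delta_{F_v}-\mathbb E R_{v,0}^2\bigr|\le 2\|R_{v,0}\|\,\|\delta\|+\|\delta\|^2 \tag{5.2}
$$

*and*

$$
\mathbb E R_{v,0}^2\le\mathbb E\Bigl\{\frac1B\sum_b\sum_k\theta_0(k,v,b)\Bigr\}, \tag{5.3}
$$

*with equality in (5.3) when $B=1$.*

PROOF. Given $\mathscr L,m_1,\dots,m_B$, the prediction $\hat\mu_F$ is constant and $\hat\mu_{F_v}$ is independent of $Y$. The increase in loss is affine in $Y$, as in (4.3), so replacing $Y$ by $\mu$ leaves its mean unchanged. Now $\hat\mu_F-\mu=e$ and $\hat\mu_{F_v}-\mu=R_{v,0}+e'$, where $|e|,|e'|\le\delta$. Hence

$$
\Delta_{F_v}-\mathbb E R_{v,0}^2=\mathbb E\bigl(2R_{v,0}\,e'+e'^2-e^2\bigr).
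$$

Since $|e'^2-e^2|\le\delta^2$, the Cauchy–Schwarz inequality gives (5.2).

For (5.3) use convexity, as in [3]: $R_{v,0}^2\le B^{-1}\sum_b r_b^2$, with equality when $B=1$. Finally, $\mathbb E(r_b^2\mid\mathscr L)=\sum_k\theta_0(k,v,b)$, because $r_b=0$ when $m_b$ lies in no maximal $v$-subtree. □

**Corollary 1.** *Suppose that, as the sample size grows, the true terminal values stay uniformly bounded and $\|\delta\|\to0$. Then $\Delta_{F_v}-\mathbb E R_{v,0}^2\to0$. For a single tree,*

$$
\Delta_v-\mathbb E\Bigl\{\sum_k\theta_0(k,v,1)\Bigr\}\to0.
$$

**Remark 2.** The limits in [3] assume $a_m\to a_{m,0}$ without specifying a mode of convergence, and the limiting expressions still depend on the sample size through the trees. We have therefore used $L_2$ convergence and stated that a difference tends to zero. The proof of (5.2) also works conditionally on $\mathscr L$, when $\delta$ is a constant. So if $\delta\to0$ only almost surely, or only in probability, the conditional version of Corollary 1 holds in that same sense.

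## 6. Pairs of variables

Let $t=(v,w)$ with $v\ne w$. To noise up the pair, start tossing coins at the first split on either variable. This defines $\Delta_t$, $\Delta_{F_t}$ and $R_{t,0}$. Theorems 1 and 2 apply unchanged, since their proofs use only that coin tossing starts at the roots of disjoint subtrees determined by $\mathscr L$. The association measure of [3] is

$$
A_t=\Delta_t-\Delta_v-\Delta_w
$$

for a tree, and the same combination of forest VIMPs for a forest.

In a single tree, the inner sum in (4.2) depends on the subtree but not on which variable is being noised up. The same is true of the node mean squared error. For the subtree rooted at a node $u$, call these quantities $D(u)$ and $\theta_0(u)$. Let $\mathscr O$ be the set of roots of those maximal $v$- or $w$-subtrees that lie inside a maximal subtree of the other variable.

**Theorem 3.** *For a single tree,*

$$
A_t=-\mathbb E\Bigl\{\sum_{u\in\mathscr O}D(u)\Bigr\}. \tag{6.1}
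$$

*Under the conditions of Corollary 1,*

$$
A_t+\mathbb E\Bigl\{\sum_{u\in\mathscr O}\theta_0(u)\Bigr\}\to0 \tag{6.2}
$$

*for a single tree, and*

$$
A_t-\bigl(\mathbb E R_{t,0}^2-\mathbb E R_{v,0}^2-\mathbb E R_{w,0}^2\bigr)\to0 \tag{6.3}
$$

*for a forest.*

PROOF. Let $N_v$, $N_w$ and $N_t$ be the sets of nodes at which coin tossing starts under the three noisings. The sets $N_v$ and $N_w$ are disjoint, and their union is the disjoint union of $N_t$ and $\mathscr O$. Apply Theorem 1 to $t$, $v$ and $w$ and subtract to get (6.1). Do the same with Corollary 1 to get (6.2) and (6.3). □

The limits (6.2) and (6.3) are Theorems 4 and 5 of [3], read as in Remark 2. The identity (6.1) holds at every sample size and, like Theorem 1, requires no assumption on the regression function.
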